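\documentclass[10pt,conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dx}{{\sf d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\nint}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Relaxation Time of Age-of-Information Fluid Limits\\ by Diophantine Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how long a large multiaccess network takes to forget its initial state under threshold-based Age of Information (AoI) scheduling. There are finitely many user classes, at least two, with distinct success probabilities $p_c$, and each slot goes to a uniformly random user whose AoI is above its class threshold. In the fluid limit, the answer depends on the arithmetic of the ratios $\sqrt{p_c/p_j}$. At the AoI-optimal thresholds, the AoI distribution converges from every initial state if and only if all these ratios are irrational. For thresholds with a positive equilibrium backlog, we prove global exponential decay of a relative entropy, and we determine the worst-case asymptotic rate up to constant factors when the backlog is small. Among such thresholds with rescaled average AoI within $\varepsilon$ of the optimum, let $T^*(\varepsilon)$ be the best worst-case time to halve the entropy. If the $p_c$ are rational, then $T^*(\varepsilon)=\Theta(\varepsilon^{-1})$ when some $p_c/p_j$, $c\ne j$, is the square of a rational number, and $T^*(\varepsilon)=\Theta(\varepsilon^{-1/2})$ otherwise. For arbitrary $p_c$, the upper growth exponent of $T^*$ in $1/\varepsilon$ is $1-1/\mu$, where $\mu$ is the largest irrationality exponent of the ratios, taken to be infinite for a rational ratio.
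\end{abstract}

\section{Introduction}
Age of Information (AoI) \cite{kaul12} measures how old the latest status held by a receiver is. When many users share one unreliable channel, it is governed by the scheduler. Kadota et al.\ \cite{kadota18} gave a lower bound on the time-average AoI. For $N$ users, of which a fraction $\eta_c$ have success probability $p_c$, its leading term is $N\Delta^*$, where
\begin{equation}
\label{opt}
\Delta^*=\frac{S^2}{2},\qquad S=\sum_{c=1}^C\frac{\eta_c}{\sqrt{p_c}} .
\end{equation}
Jiang \cite{jiang20} studied the scheduler that picks uniformly among the users whose AoI exceeds a class threshold $NH_c$. That work derives a fluid limit and shows that its equilibrium AoI approaches $\Delta^*$ as $H_c$ approaches $H_c^*=S/\sqrt{p_c}$. Global convergence to the equilibrium is stated in \cite[Theorem 2]{jiang20}, without a rate, under the condition that a positive fraction $\beta$ of users is above threshold in equilibrium. At the optimal thresholds, however, $\beta=0$.

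Other large-system analyses of AoI also concentrate on the steady state. Yavascan and Uysal \cite{yav20} analyzed slotted ALOHA with an age threshold, and Chen et al.\ \cite{chen26} gave a mean-field approximation for age-threshold carrier sensing. Both consider identical users. Maatouk et al.\ \cite{maa20} and Kriouile et al.\ \cite{kri21} used fluid limits to study the optimality of Whittle's policy when the number of channels grows with $N$. We know of no result on how the convergence rate of the threshold fluid limit behaves near the optimum.

Two questions therefore arise. \textbf{Q1}: At the optimal thresholds, does the AoI distribution converge at all? \textbf{Q2}: If an excess AoI of $\varepsilon$ is tolerated, how fast can the convergence be made? We answer both for $C\ge2$ classes with distinct $p_c$. Our contributions are as follows.
\begin{itemize}
\item For $\beta>0$, we prove an exponential decay bound for a relative entropy, valid for every solution of the nonlinear fluid model. For small $\beta$, the worst-case asymptotic rate is, up to constant factors,
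\begin{equation}
\label{gamma}
\gamma(\beta)=\min_{c\ne j}\ \min_{k\in\mathbb{Z},\,k\ge1}\left(\beta^2k^2+\nint{kH_j/H_c}^2\right),
\end{equation}
where $\nint{\cdot}$ is the distance to the nearest integer (Theorem \ref{thm_rate}).
\item At the optimal thresholds, the fluid AoI distribution converges from every initial state if and only if all $\sqrt{p_c/p_j}$, $c\ne j$, are irrational. A corresponding statement holds for the slotted network over $\mathcal{O}(N)$ slots as $N\to\infty$ (Theorem \ref{thm_crit} and Corollary \ref{cor_N}).
\item We find the exponent of the tradeoff between excess AoI and worst-case fluid relaxation time. For rational $p_c$, the best relaxation time is of exact order $\varepsilon^{-1}$ or $\varepsilon^{-1/2}$, according to whether some $p_c/p_j$ is the square of a rational (Theorem \ref{thm_trade} and Corollary \ref{cor_rat}).
\end{itemize}

Arithmetic effects are known for linear equations on networks. The closest result we know is by Chitour, Mazanti and Sigalotti \cite[Theorem 2.8]{cms14}: linear transport on two coupled circles converges when the ratio of their lengths is irrational, and has periodic solutions otherwise. Diophantine conditions also govern the observability of networks of strings \cite{dz06}, and the acceleration of weak diffusion by transport is known as relaxation enhancement \cite{ckrz08}. Our Lyapunov function follows the entropy methods for queueing fluid models \cite{bram96} and age-structured populations \cite{mmp05}, and its form is suggested by the product-form distribution of \cite{bcmp75}. The difficulty specific to our problem is that the model is nonlinear and the smoothing comes from the backlog, which is itself an unknown and can vanish.

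Section \ref{sec_exp} gives an example, and Section \ref{sec_model} defines the model. Section \ref{sec_rate} proves the rate theorem. Sections \ref{sec_app1} and \ref{sec_app2} answer Q1 and Q2, and Section \ref{sec_cl} lists what remains open.

\section{Illustrating Example of Resonant Thresholds}
\label{sec_exp}
Take two equally large classes with $(p_1,p_2)=(0.9,0.1)$, and measure time and AoI in units of $N$ slots. Then $H_1^*=20/9$ and $H_2^*=3H_1^*$. In equilibrium the classes use $1/4$ and $3/4$ of the channel. Suppose instead that their shares are
\[
s_1(t)=\tfrac14(1+\cos\omega t),\qquad s_2(t)=\tfrac14(3-\cos\omega t),\qquad \omega=2\pi/H_1^* .
\]
Since $s_c(t-H_c^*)=s_c(t)$ and $s_1+s_2=1$, the users reaching their thresholds exactly fill the channel at every instant. Nobody waits, and the pattern repeats forever. The network-average AoI at time $t$ is
\[
\sum_{c=1}^2p_c\int_0^{H_c^*}h\,s_c(t-h)\,\dx h=\Delta^*\left(1-\frac{\sin\omega t}{6\pi}\right).
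\]
Its time average is optimal, but it does not converge. For the pair $(0.9,0.2)$ simulated in \cite[Fig.~2]{jiang20}, the threshold ratio is $3/\sqrt2$ and no common period exists.

The example suggests a heuristic reading of \eqref{gamma}. Consider a wave with $k$ crests per cycle of class $c$. Because the channel is full, another class $j$ must carry the opposite wave, and the mismatch of the two cycles costs $\nint{kH_j/H_c}^2$ per cycle. Random waiting times of order $\beta$ blur the wave at an additional rate $\beta^2k^2$. The slowest wave minimizes the sum.

\section{System Model and Fluid Limit}
\label{sec_model}
\subsection{Threshold-Based Scheduling}
There are $N$ agents in $C\ge2$ classes. The fraction in class $c$ tends to $\eta_c>0$, and the success probabilities $p_c\in(0,1]$ are distinct. A class-$c$ agent is eligible when its AoI exceeds $NH_c$. In every slot one eligible agent, if there is any, is chosen uniformly. With probability $p_c$, independently of the past, its AoI is reset to zero. All other AoIs grow by one.

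Throughout, the thresholds lie in a fixed interval $[H_-,H_+]\subset(0,\infty)$ whose interior contains all $H^*_c$. We write $a\lesssim b$ if $a\le Mb$ for a constant $M$ depending only on $(p_c,\eta_c)_c$ and $H_\pm$, and $a\asymp b$ if also $b\lesssim a$. In particular, these constants do not depend on the thresholds or on the solution. The norm of $L^2(\mathbb{R})$ is $\|\cdot\|$.

\subsection{Fluid Solutions}
We describe the fluid limit by the channel shares $s_c$, which remain meaningful when nobody is eligible.
\begin{defi}
A fluid solution is a family of measurable functions $s_c:[-H_c,\infty)\to[0,1]$ such that the backlogs
\begin{equation}
\label{q}
q_c(t)=\eta_c-p_c\int_{t-H_c}^ts_c(\tau)\,\dx\tau,\qquad Q(t)=\sum_cq_c(t),
\end{equation}
are nonnegative for all $t\ge0$, and for almost every $t\ge0$,
\begin{equation}
\label{share}
Q(t)s_c(t)=q_c(t),\qquad \iota(t)\triangleq1-\sum_cs_c(t)\ge0 .
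\end{equation}
\end{defi}
The idle rate $\iota$ vanishes almost everywhere on $\{Q>0\}$. The class-$c$ AoI density at $h\le H_c$ is $p_cs_c(t-h)$. Ages above the threshold do not affect the scheduler, so only their mass $q_c$ is tracked. While $Q>0$, this is the equation of \cite[Theorem 1]{jiang20} with the part $h>H_c$ integrated out. A time shift of a solution is again a solution.

Let $F^N_c(t,h)$ be the fraction of all agents that are in class $c$ and have AoI at most $Nh$ in slot $\lfloor Nt\rfloor$.
\begin{lemma}
\label{lem_fl}
There are events $\mathcal{A}_N$, of probability at least $1-CN^{-1/6}$ for any initial AoIs, with the following property. Every sequence of sample paths in $\mathcal{A}_N$, $N\to\infty$, has a subsequence along which
\begin{equation}
\label{conv}
F^N_c(t,h)\to p_c\int_{t-h}^ts_c(\tau)\,\dx\tau
\end{equation}
locally uniformly in $t\ge H_+$ and $0\le h\le H_c$, where $s(H_++\cdot)$ is a fluid solution. If \eqref{conv} holds at $t=0$ for a given $[0,1]$-valued history, then the convergence holds for $t\ge0$, and $s$ is a fluid solution with that history.
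\end{lemma}
\begin{IEEEproof}
Let $s^N_c(n)$ be the proportion of class $c$ among the eligible agents in slot $n$, or zero if there are none. The number of class-$c$ deliveries up to slot $n$, minus $p_c\sum_{l\le n}s_c^N(l)$, is a martingale with increments bounded by one. Let $\mathcal{A}_N$ be the event that these $C$ martingales stay within $N^{2/3}$ of zero for $n\le N^{7/6}$. Doob's inequality gives the probability bound.

Pass to a subsequence on which $s_c^N(\lfloor Nt\rfloor)$ converges weak-$*$ to some $s_c$. An agent delivers at most once in $NH_c$ slots. Hence, for $h\le\min(t,H_c)$, $NF_c^N(t,h)$ is the number of class-$c$ deliveries in the last $Nh$ slots, up to $\mathcal{O}(1)$. For $t<h\le H_c$, one adds the agents with initial AoI at most $N(h-t)$. This gives \eqref{conv}, and so the eligible fractions converge locally uniformly to $q_c$. Relations \eqref{share} hold exactly for each $N$ and pass to the limit.
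\end{IEEEproof}

\subsection{Equilibrium and Relative Entropy}
Put $\phi(z)=\sum_c\eta_c/(z+p_cH_c)$, so that $-\phi'\asymp1$ on $[0,1]$. We always assume $\phi(0)\ge1$, which says that the thresholds are low enough to fill the channel. Define $\beta\in[0,1)$ and $\rho_c\asymp1$ by
\[
\phi(\beta)=1,\qquad \rho_c=\frac{\eta_c}{\beta+p_cH_c}.
\]
Then $s_c\equiv\rho_c$, $q_c\equiv\beta\rho_c$ is the equilibrium of \cite{jiang20}. Its AoI density is $p_c\rho_c$ on $[0,H_c]$ and, if $\beta>0$, $p_c\rho_ce^{-p_c(h-H_c)/\beta}$ beyond. The deviations from it are
\[
u_c=s_c-\rho_c,\qquad x_c(t)=q_c(t)-\beta\rho_c=-p_c\int_{t-H_c}^tu_c,\qquad X=Q-\beta .
\]
With $D(a|b)=a\log(a/b)-a+b$, define the relative entropy
\begin{equation}
\label{ent}
\E(t)=\sum_cp_c\int_{t-H_c}^tD(s_c(\tau)|\rho_c)\,\dx\tau+\sum_cq_c(t)\log\frac{q_c(t)}{\rho_cQ(t)} .
\end{equation}
The last sum equals $Q\sum_cD(q_c/Q\,|\,\rho_c)$ and is read as zero if $Q=0$. For $a\in[0,1]$ and $b\in(0,1]$, we have $(a-b)^2/2\le D(a|b)\le(a-b)^2/b$. Therefore $\E\lesssim1$ and
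\begin{equation}
\label{equiv}
\sum_cx_c(t)^2\lesssim\sum_c\int_{t-H_c}^tu_c^2\lesssim\E(t)\lesssim\sum_c\int_{t-H_c}^tu_c^2+|u(t)|^2,
\end{equation}
where the last inequality holds for almost every $t$. Thus $\E$ controls the backlogs and the squared $L^2$ error of the AoI density below the thresholds. We write $\E_0=\E(0)$.

\section{Relaxation Rate of the Fluid Limit}
\label{sec_rate}
The three lemmas of this section hold for all $\beta\ge0$.

\subsection{Entropy Dissipation}
Let $r(t)=\sum_c|s_c(t)-s_c(t-H_c)|$ for $t\ge0$. By \eqref{q}, $\sum_c|q_c'|\le r$.
\begin{lemma}
\label{lem_ent}
For $0\le t_1\le t_2$, we have $\E(t_1)-\E(t_2)\gtrsim\int_{t_1}^{t_2}r^2$.
\end{lemma}
\begin{IEEEproof}
For $\vartheta>0$, define $\E_\vartheta$ by replacing $q_c$ with $q_c+\vartheta\rho_c$ and $Q$ with $Q+\vartheta$ in \eqref{ent}. This function is Lipschitz and tends to $\E$ pointwise as $\vartheta\to0$. Put $a_c(t)=s_c(t-H_c)$ and $s_c^\vartheta=(q_c+\vartheta\rho_c)/(Q+\vartheta)$. Since $q_c'=p_c(a_c-s_c)$,
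\begin{align*}
\E_\vartheta'&=\sum_cp_c\left[D(s_c|\rho_c)-D(a_c|\rho_c)+(a_c-s_c)\log(s_c^\vartheta/\rho_c)\right]\\
&=\sum_cp_c\left[D(s_c|s_c^\vartheta)-D(a_c|s_c^\vartheta)\right].
\end{align*}
Almost everywhere on $\{Q=0\}$ we have $q_c'=0$, so $a_c=s_c$ and $\E_\vartheta'=r=0$. On $\{Q>0\}$, $s_c^\vartheta$ lies between $s_c$ and $\rho_c$ and tends to $s_c$. Hence $D(s_c|s_c^\vartheta)$ tends to zero and is at most $D(s_c|\rho_c)$, while $D(a_c|s_c^\vartheta)\ge(a_c-s_c^\vartheta)^2/2$. Integrate and apply dominated convergence.
\end{IEEEproof}

The dissipation also controls the backlog and the idling. Let $\Pi_c=H_c^{-1}\mathbf{1}_{[0,H_c]}$ and $L=\sum_cH_c$. Let $G=\Pi_1*\dots*\Pi_C$, and let $G_c$ be the same convolution without $\Pi_c$. These are probability densities supported in $[0,L]$ and bounded by $1/H_-$. For $t\ge L$, convolving \eqref{q} with $G_c$ and then summing over $c$ gives
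\begin{align}
p_cH_c\,G*s_c&=\eta_c-G_c*q_c,\label{avg1}\\
G*\iota+\phi(0)-1&=\sum_c\frac{G_c*q_c}{p_cH_c}.\label{avg2}
\end{align}
Note that $\phi(0)-1\asymp\beta$.
\begin{lemma}
\label{lem_idle}
$\displaystyle\sum_c\int_0^\infty x_c^2+\int_L^\infty(G*\iota)^2+\beta\int_L^\infty\iota\lesssim\E_0$.
\end{lemma}
\begin{IEEEproof}
Fix $t\ge L$ and put $R=R(t)=\int_{t-L}^tr$. On $[t-L,t]$, each of $q_c$ and $Q$ varies by at most $R$. Averaging \eqref{share} therefore gives $Q(t)\,(G*s_c)(t)=q_c(t)+\mathcal{O}(R)$. Adding \eqref{avg1}, we obtain at time $t$
\[
G*s_c=\frac{\eta_c}{Q+p_cH_c}+\mathcal{O}(R),\qquad 1-G*\iota=\phi(Q)+\mathcal{O}(R).
\]
If $Q>0$ on all of $[t-L,t]$, then $G*\iota(t)=0$, and so $|X(t)|\lesssim R$. Otherwise $Q\le R$ on this interval, and \eqref{avg2} gives $G*\iota(t)+\beta\lesssim R$. In both cases,
\[
|X|\lesssim R,\qquad G*\iota\lesssim R,\qquad \beta\,G*\iota\lesssim R^2 .
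\]
It follows also that $x_c=Q\eta_c/(Q+p_cH_c)-\beta\rho_c+\mathcal{O}(R)=\mathcal{O}(R)$. Now $\int_L^\infty R^2\lesssim\E_0$ by Lemma \ref{lem_ent}, and $\int_L^\infty\iota\le\int_L^\infty G*\iota$. On $[0,L]$, use \eqref{equiv}.
\end{IEEEproof}

\subsection{Frequency Estimates}
Define $\gamma(b)$ for $0<b\le1$ by \eqref{gamma} with $b$ in place of $\beta$, the thresholds being fixed. By Dirichlet's theorem, for every real $\theta$ some integer $1\le k\le b^{-1/2}$ has $\nint{k\theta}\le b^{1/2}$. Hence
\begin{equation}
\label{dir}
b^2\le\gamma(b)\le2b .
\end{equation}
Let $m(\xi)$ be the second smallest of the $C$ numbers $\nint{\xi H_c}$, and let $\xi_0=1/(2H_+)$. We claim that
\begin{equation}
\label{mg}
m(\xi)^2+b^2\xi^2\gtrsim\gamma(b),\qquad |\xi|\ge\xi_0,\quad 0<b\le1.
\end{equation}
Indeed, choose $c\ne j$ with $\nint{\xi H_c},\nint{\xi H_j}\le m(\xi)$, and let $k$ be an integer nearest to $|\xi|H_c$. If $k=0$, then $m(\xi)\ge\xi_0H_-$ and \eqref{dir} suffices. Otherwise $1\le k\lesssim|\xi|$ and $\nint{kH_j/H_c}\le(1+H_j/H_c)m(\xi)$.

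A hat denotes the Fourier transform, $\hat f(\xi)=\int f(t)e^{-2\pi i\xi t}\dx t$.
\begin{lemma}
\label{lem_f}
Let $0<T\le\infty$, set $u_c$ to zero outside $[-H_c,T]$, and assume that $u\in L^2$. Put $v=\sum_cu_c$ and $Z(\xi)^2=\sum_c\nint{\xi H_c}^2|\hat u_c(\xi)|^2$. Then $|\hat u|\lesssim Z/m+|\hat v|$ wherever $m>0$, and
\[
\int_{|\xi|\le\xi_0}|\hat u|^2+\int Z^2+\beta\int|\hat v|^2+\int\frac{|\hat v|^2}{1+\xi^2}\lesssim\E_0 .
\]
\end{lemma}
\begin{IEEEproof}
All classes but one satisfy $|\hat u_c|\le Z/m$. The remaining transform is $\hat v$ minus the others, which proves the pointwise bound.

By \eqref{equiv} and Lemma \ref{lem_ent},
\begin{equation}
\label{loc}
\int_I|u|^2\lesssim\E_0\quad\text{for every interval $I$ of length $\mathcal{O}(1)$.}
\end{equation}
This bounds all end effects of the truncation. On $[0,T]$ we have $\Pi_c*u_c=-x_c/(p_cH_c)$, so $\|\Pi_c*u_c\|^2\lesssim\E_0$ by Lemma \ref{lem_idle}. Since $|\hat\Pi_c|\ge2/\pi$ for $|\xi|\le\xi_0$, the first term is bounded. Likewise $\|u_c-u_c(\cdot-H_c)\|^2\lesssim\E_0$ by Lemma \ref{lem_ent}. As $|1-e^{-2\pi i\xi H_c}|\ge4\nint{\xi H_c}$, the second term is bounded.

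The part of $v$ on $t\le L$ is covered by \eqref{loc}. The rest is $-\tilde\iota$, where $\tilde\iota=\iota\mathbf{1}_{(L,T]}$. Because $\iota^2\le\iota$, Lemma \ref{lem_idle} bounds the third term. For the fourth, let $J(t)=e^{-t}\mathbf{1}_{t>0}$, so that $|\hat J|^2\asymp1/(1+\xi^2)$ and $J(t)\le e^L(J*G)(t+L)$. Since $\tilde\iota\ge0$, we get $\|J*\tilde\iota\|^2\lesssim\|G*\tilde\iota\|^2\lesssim\E_0$.
\end{IEEEproof}

\subsection{Exponential Convergence}
For $\beta>0$, define
\begin{equation}
\label{tg}
\tg=\beta\inf_{\beta\le b\le1}\frac{\gamma(b)}{b},\qquad\text{so that}\qquad\beta^2\le\tg\le\gamma(\beta)\le2\beta .
\end{equation}
This rate inherits every power-law lower bound on $\gamma$: if $\alpha\ge1$ and $\gamma(b)\ge ab^\alpha$ on $[\beta,1]$, then $\tg\ge a\beta^\alpha$.

\begin{theorem}
\label{thm_rate}
There is $\kappa>0$, depending only on $(p_c,\eta_c)_c$ and $H_\pm$, such that the following hold for all thresholds with $\beta>0$.
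\begin{enumerate}
\item[(a)] Every fluid solution satisfies $\E(t)\le2e^{-\kappa\tg t}\E_0$ for all $t\ge0$.
\item[(b)] If $\E_0\le\kappa\beta^2$, then $\E(t)\le2e^{-\kappa\gamma(\beta)t}\E_0$ for all $t\ge0$. By (a), every solution eventually decays at least at this rate.
\item[(c)] If $\beta\le\kappa$, then for every $t\ge0$ the supremum of $\E(t)/\E_0$ over fluid solutions with $\E_0>0$ is at least $e^{-\gamma(\beta)t/\kappa}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}[Proof of (a) and (b)]
Let $g=\tg$ in case (a) and $g=\gamma(\beta)$ in case (b). Extend $u_c$ by zero to $t<-H_c$. It suffices to prove
\begin{equation}
\label{goal}
\|u\|^2\lesssim\E_0/g .
\end{equation}
Indeed, monotonicity and \eqref{equiv} then give $t\E(t)\le\int_0^\infty\E\lesssim\E_0/g$. So $\E$ is halved in time $\mathcal{O}(1/g)$, and we iterate.

\emph{Step 1: A crude bound.} From \eqref{share}, $\beta u_c=x_c-s_cX$ for almost every $t\ge0$. Lemma \ref{lem_idle} and \eqref{loc} give
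\begin{equation}
\label{crude}
\|u\|^2\lesssim\E_0/\beta^2<\infty .
\end{equation}
Thus Lemma \ref{lem_f} applies with $T=\infty$.

\emph{Step 2: Low frequencies.} Let $\Omega=\max(\xi_0,\kappa_0\sqrt g/\beta)$. If the constant $\kappa_0$ is small enough, \eqref{mg} with $b=\beta$ gives
\begin{equation}
\label{mid}
m(\xi)^2\gtrsim g\quad\text{and}\quad m(\xi)\ge\beta|\xi|\qquad\text{for }\xi_0<|\xi|\le\Omega .
\end{equation}
By Lemma \ref{lem_f} and $g\le2\beta$, we obtain $\int_{|\xi|\le\Omega}|\hat u|^2\lesssim\E_0/g$. For $|\xi|>\Omega$, the average of $|e^{2\pi i\xi h}-1|^2$ over $h\in(0,1/\Omega)$ is at least one. Hence
\begin{equation}
\label{split}
\|u\|^2\lesssim\E_0/g+\sup_{0<h\le1/\Omega}\|u(\cdot+h)-u\|^2 .
\end{equation}

In case (b), \eqref{equiv} gives $Q\ge\beta/2$ at all times if $\kappa$ is small. Then $u_c=q_c/Q-\rho_c$ satisfies $|u_c'|\lesssim r/\beta$ on $t>0$. With \eqref{loc}, the supremum in \eqref{split} is $\lesssim\E_0+\E_0/(\beta\Omega)^2\lesssim\E_0/g$. This proves (b).

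From now on $g=\tg$. For $\xi$ as in \eqref{mid}, take $b=\min(1,m/|\xi|)$. Then $b\in[\beta,1]$ and $b\asymp m/|\xi|$. By \eqref{mg} and \eqref{tg}, $m^2\gtrsim\gamma(b)\ge bg/\beta$, that is, $m|\xi|\gtrsim g/\beta$. Splitting the frequencies at $\xi_0$ and $\Omega$ and using Lemma \ref{lem_f}, we get
\begin{equation}
\label{Y}
Y^2\triangleq\int\frac{|\hat u|^2}{1+\xi^2}\lesssim\E_0+\frac{\beta^2}{g^2}\E_0+\frac{\|u\|^2}{\Omega^2}\lesssim\frac{\beta^2}{g}\left(\frac{\E_0}{g}+\|u\|^2\right).
\end{equation}

\emph{Step 3: The backlog averaged over many cycles is rarely small.} Let $n=\lceil M/\sqrt g\,\rceil$, where the constant $M\ge1$ is chosen at the end. The implied constants below do not depend on $M$. If $n\beta>1$, then $g\lesssim M^2\beta^2$ and \eqref{crude} already gives \eqref{goal}. So assume $n\beta\le1$. Fix a class $c$ and define
\[
Af(t)=\frac1n\sum_{l=1}^nf(t+lH_c).
\]
The operator $A$ does not increase $L^1$ or $L^2$ norms on any half-line $[t_0,\infty)$.

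Take a smooth probability density $\chi$ supported in $[-1,L+1]$, with $\chi\gtrsim1$ on $[0,L]$ and $|\chi|,|\chi'|\lesssim1$. By \eqref{avg2}, there is a constant $\kappa_1>0$ such that $\rho_c\,\chi*Q\ge3\kappa_1\beta$ for $t\ge L+1$. Since $q_c=\rho_cQ+Qu_c$, on this half-line we have
\begin{equation}
\label{AQ}
AQ\ge Aq_c\ge3\kappa_1\beta-A|\chi*(Qu_c)|-|Ax_c-\chi*Ax_c| .
\end{equation}

To bound the last term, note that $Ax_c(t)=-(p_c/n)\int_t^{t+nH_c}u_c$. So $Ax_c-\chi*Ax_c$ is obtained from $u_c$ by a Fourier multiplier of modulus at most
\[
\frac{|1-\hat\chi(\xi)|}{\pi n|\xi|}\lesssim\frac{1}{n(1+|\xi|)},
\]
and its $L^2$ norm is $\lesssim Y/n$.

For the other error term, write $u_c=y+y'$ with $\hat y=\hat u_c/(1+2\pi i\xi)$, so that $\|y\|\le Y$. Integration by parts gives
\[
|\chi*(Qu_c)(t)|\lesssim\int_{t-L-1}^{t+1}\beta|y|+\int_{t-L-1}^{t+1}(|X|+r)|y| .
\]
As functions of $t\ge L+1$, the first integral has $L^2$ norm $\lesssim\beta Y$. The second has $L^1$ norm $\lesssim\sqrt{\E_0}\,Y$, by Lemmas \ref{lem_ent} and \ref{lem_idle}.

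Let $B=\{t\ge L+1:AQ(t)<\kappa_1\beta\}$. On $B$, one of the two error terms in \eqref{AQ} exceeds $\kappa_1\beta$. The inequalities of Chebyshev and Markov bound the measure of $B$ by
\begin{equation}
\label{B}
|B|\lesssim Y^2+\frac{\sqrt{\E_0}\,Y}{\beta}+\frac{Y^2}{(n\beta)^2}\lesssim n^2\E_0+\frac{Y^2}{(n\beta)^2}.
\end{equation}

\emph{Step 4: High frequencies.} For $t\ge L+1$, define
\[
w=\frac{A(q_c-\rho_cQ)}{\max(AQ,\kappa_1\beta)} .
\]
This function is Lipschitz, with $|w|\le1$ and $|w'|\lesssim Ar/\beta$. Recall that $q_c-\rho_cQ=Qu_c$. For almost every $t\notin B$, $w(t)$ is therefore a convex combination of the values $u_c(t+lH_c)$, $1\le l\le n$. By telescoping, each of these differs from $u_c(t)$ by at most $nAr(t)$. Consequently,
\[
\int_{L+1}^\infty(u_c-w)^2\lesssim n^2\E_0+|B|,\qquad\int_{L+1}^\infty(w')^2\lesssim\frac{\E_0}{\beta^2}.
\]
Using \eqref{loc} for $t\le L+1$, we obtain for $0<h\le1/\Omega$
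\[
\|u_c(\cdot+h)-u_c\|^2\lesssim n^2\E_0+|B|+\frac{\E_0}{(\beta\Omega)^2}.
\]
Insert this bound for each class into \eqref{split}, and apply \eqref{B} and \eqref{Y}. Since $n^2g\asymp M^2$,
\[
\|u\|^2\lesssim M^2\E_0/g+M^{-2}\|u\|^2 .
\]
The last term is finite by \eqref{crude}, and it is absorbed into the left-hand side once $M$ is a large constant. This proves \eqref{goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
Let $\sigma=\sqrt{\gamma(\beta)}$, so that $\beta\le\sigma\le\sqrt{2\beta}$. Let $(c,j,k)$ attain the minimum in \eqref{gamma}, and put $\omega=2\pi k/H_c$. For each class $l$ and $\lambda\in\mathbb{C}$, define
\[
P_l(\lambda)=\beta\lambda+p_l(1-e^{-\lambda H_l}),\qquad \Psi(\lambda)=\sum_l\rho_l\prod_{l'\ne l}P_{l'}(\lambda).
\]
Then $\beta\omega$, $P_c(i\omega)$ and $P_j(i\omega)$ are all $\mathcal{O}(\sigma)$.

\emph{Step 1: There is a constant $M$ such that $\Psi$ has a zero within $M\sigma$ of $i\omega$ whenever $\sigma\le1/M$.} Otherwise, take counterexamples for $M=1,2,\dots$, so that $\sigma\to0$. Pass to a subsequence on which the $H_l$ and $\rho_l$ converge, and on which $P_l(i\omega)/\sigma$ tends to a finite limit $a_l$ for $l$ in a set $I$ and to infinity for $l\notin I$. Both $c$ and $j$ belong to $I$.

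For $l\in I$ we have $e^{-i\omega H_l}\to1$, and so $P_l(i\omega+\sigma z)/\sigma\to a_l+p_lH_lz$ locally uniformly in $z$. For $l\notin I$, this quotient tends to infinity locally uniformly, because $P_l'$ is bounded on $|\re\lambda|\le1$. Therefore, at $\lambda=i\omega+\sigma z$,
\[
\frac{\Psi(\lambda)}{\sigma^{|I|-1}\prod_{l\notin I}P_l(\lambda)}\to\sum_{l\in I}\rho_l\prod_{l'\in I\setminus\{l\}}(a_{l'}+p_{l'}H_{l'}z)
\]
locally uniformly. The limit is a polynomial of degree $|I|-1\ge1$. By Hurwitz's theorem, the left-hand side eventually has a zero at bounded $z$, which is a contradiction.

\emph{Step 2: This zero satisfies $-\re\lambda\lesssim\sigma^2$.} For small $\beta$, the zero $\lambda$ is not real. There are $U\in\mathbb{C}^C\setminus\{0\}$ and $\zeta\in\mathbb{C}$ with
\begin{equation}
\label{eig}
P_l(\lambda)U_l=\rho_l\zeta\quad\text{for all }l,\qquad\sum_lU_l=0 .
\end{equation}
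If no $P_l(\lambda)$ vanishes, take $\zeta=1$. If one vanishes, then $\Psi(\lambda)=0$ forces a second one to vanish, and we take $\zeta=0$ and $U=(1,-1)$ on these two classes and zero elsewhere.

Since $|P_c(\lambda)|\lesssim\sigma$, we have $|\zeta|\lesssim\sigma|U|$. Put $z_l=e^{-\lambda H_l}$. As $\beta|\lambda|\lesssim\sigma$, \eqref{eig} gives $|1-z_l||U_l|\lesssim\sigma|U|$ for every $l$. It also gives $\sum_lP_l(\lambda)|U_l|^2/\rho_l=0$. Take real parts, use $2(1-\re z_l)=1-|z_l|^2+|1-z_l|^2$, and write $\alpha=-\re\lambda$:
\[
\sum_l\frac{|U_l|^2}{\rho_l}\left[2\beta\alpha+p_l(e^{2\alpha H_l}-1)\right]=\sum_l\frac{p_l}{\rho_l}|1-z_l|^2|U_l|^2\lesssim\sigma^2|U|^2 .
\]
Hence $0\le\alpha\lesssim\sigma^2$.

\emph{Step 3: Return to the nonlinear model.} The linearization of \eqref{q}--\eqref{share} at the equilibrium is
\[
x_l(t)=-p_l\int_{t-H_l}^tu_l,\qquad x_l=\beta u_l+\rho_l\sum_{l'}x_{l'} .
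\]
By \eqref{eig}, it is solved by $u_l=U_le^{\lambda t}$ and $x_l=(\beta U_l-\rho_l\zeta/\lambda)e^{\lambda t}$. Let $\tilde u$ be the real or the imaginary part of $Ue^{\lambda t}$, and take the history $s_l=\rho_l+a\tilde u_l$ with $a$ small.

On successive intervals of length $H_-$, the fluid model is the ordinary differential equation $q_l'=p_l(s_l(t-H_l)-q_l/Q)$, which is smooth in $q$ while $Q>0$ and preserves $q_l\ge0$. For small $a$, Lemma \ref{lem_ent} and \eqref{equiv} keep $Q\ge\beta/2$, so the solution exists for all time. Smooth dependence on $a$ gives $s=\rho+a\tilde u+o(a)$ on bounded time intervals. Thus
\[
\lim_{a\to0}\frac{\E(t)}{a^2}=\sum_l\frac1{2\rho_l}\left(p_l\int_{t-H_l}^t\tilde u_l^2+\beta\tilde u_l(t)^2\right)>0 .
\]
The sum of this expression over the two choices of $\tilde u$ is a constant times $e^{-2\alpha t}$. For each $t$, one of the choices therefore has $\lim_{a\to0}\E(t)/\E_0\ge e^{-2\alpha t}$.
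\end{IEEEproof}

\section{Application 1: Convergence at the Optimal Thresholds}
\label{sec_app1}
\subsection{Fluid Limit Results}
Let $\beta=0$. This includes the thresholds $H_c^*$, for which $H_j^*/H_c^*=\sqrt{p_c/p_j}$. In equilibrium, class $c$ is uniformly distributed on $[0,H_c]$. The largest error in the AoI distribution functions is
\[
\K(t)=\max_c\sup_{0\le h\le H_c}\left|p_c\int_{t-h}^tu_c\right| .
\]
Ages $h>H_c$ need not be considered, since the error there is at most $q_c$, which is the error at $h=H_c$.

\begin{theorem}
\label{thm_crit}
Fix thresholds with $\beta=0$.
\begin{enumerate}
\item[(a)] Suppose that all $H_j/H_c$, $c\ne j$, are irrational. For each $\delta>0$ there is $T_\delta<\infty$ such that, for every fluid solution, the set $\{t\ge0:\K(t)>\delta\}$ has measure at most $T_\delta$. Moreover, $\K(t)\to0$.
\item[(b)] If some such ratio is rational, there is a nonconstant periodic fluid solution with $\inf_t\K(t)>0$. It is the only fluid solution with its history.
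\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Truncate $u$ at a finite time $T$ as in Lemma \ref{lem_f}. Fix a Schwartz function $\psi$ with $\hat\psi(0)=1$, $|\hat\psi|\le1$ and $\hat\psi$ supported in $[-1,1]$. Put $\psi_\Omega(t)=\Omega\psi(\Omega t)$ for $\Omega\ge\xi_0$. As $|u_c|\le1$,
\[
\left|\int_{t-h}^t(u_c-\psi_\Omega*u_c)\right|\le2\int|\tau\psi_\Omega(\tau)|\,\dx\tau\lesssim\frac1\Omega .
\]
Choose $\Omega$ so large that this is at most $\delta/2$. For $t\le T$, $\K(t)>\delta$ then implies $\int_{t-H_+}^t|\psi_\Omega*u|^2\gtrsim\delta^2$. By Lemma \ref{lem_f} and $\E_0\lesssim1$,
\[
|\{0\le t\le T:\K(t)>\delta\}|\lesssim\frac1{\delta^2}\int_{|\xi|\le\Omega}|\hat u|^2\lesssim\frac1{\delta^2}\left(1+\Omega^2+\max_{\xi_0\le\xi\le\Omega}\frac1{m(\xi)^2}\right).
\]
The function $m$ is continuous, and a zero at $\xi\ne0$ would make some ratio rational. The bound is therefore finite, and it does not depend on $T$ or on the solution. Since $\K$ is Lipschitz, $\K(t)\to0$ follows.

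(b) Let $H_c$ and $H_j$ be integer multiples of $\ell>0$, and let $a=\min(\rho_c,\rho_j)$. Put $u_c=-u_j=a\cos(2\pi t/\ell)$, and $u_l=0$ for the other classes. Then $Q\equiv0$ and $\sum_ls_l\equiv1$, so this is a fluid solution. It has $\K(t)\ge p_ca\ell/(2\pi)$ for all $t$.

For any solution with the same history, $W=\sum_lq_l/p_l$ satisfies $W(0)=0$ and $W'=\iota$ on $[0,H_-]$. Since $W\iota=0$ almost everywhere, $W$ vanishes on this interval. Hence $s_l(t)=s_l(t-H_l)$ there, and we continue by induction.
\end{IEEEproof}

\subsection{Consequences for the Slotted Network}
Define the empirical error $\K^N(t)=\max_c\sup_{h\ge0}|F_c^N(t,h)-\eta_c\min(h/H_c^*,1)|$.
\begin{coro}
\label{cor_N}
Use the thresholds $NH_c^*$, as in \cite[Algorithm 1]{jiang20}.
\begin{enumerate}
\item[(a)] Suppose that all $\sqrt{p_c/p_j}$, $c\ne j$, are irrational. For each $\delta>0$ there is $T'_\delta<\infty$ such that, for every fixed $T$, the error exceeds $\delta$ in at most $T_\delta'N$ of the first $TN$ slots. This holds with probability tending to one as $N\to\infty$, uniformly over the initial AoIs.
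\item[(b]) Otherwise, there are $\delta>0$ and initial AoIs such that, for every fixed $T$, the error exceeds $\delta$ in all of the first $TN$ slots with probability tending to one.
\end{enumerate}
\end{coro}
\begin{IEEEproof}
Along the subsequences of Lemma \ref{lem_fl}, $\K^N\to\K$ uniformly on $[H_+,T]$. In (a), take $T_\delta'=H_++T_{\delta/2}+1$. If sample paths in $\mathcal{A}_N$ violated the bound for infinitely many $N$, a limit of them would contradict Theorem \ref{thm_crit}(a). In (b), place the initial AoIs at the quantiles of the periodic solution. By the second part of Lemma \ref{lem_fl} and Theorem \ref{thm_crit}(b), every limit is that solution. Take $\delta=\frac12\inf_t\K(t)$.
\end{IEEEproof}
\begin{remark}
For the age function $h^\alpha$, the thresholds of \cite[Theorem 4]{jiang20} are proportional to $p_c^{-1/(\alpha+1)}$ and also have $\beta=0$. Theorem \ref{thm_crit} applies to them with the ratios $(p_c/p_j)^{1/(\alpha+1)}$.
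\end{remark}

\section{Application 2: Tradeoff Between AoI and Relaxation Time}
\label{sec_app2}
\subsection{Problem Formulation}
Lowering the thresholds creates a backlog, which makes the convergence exponential but raises the AoI. For thresholds $H$ with $\beta>0$, let $\Delta(H)$ be the rescaled average AoI in equilibrium. Define
\begin{align*}
T_{\mathsf{rel}}(H)&=\inf\{t:\E(t)\le\E_0/2\text{ for every fluid solution}\},\\
T^*(\varepsilon)&=\inf\{T_{\mathsf{rel}}(H):\beta>0,\ \Delta(H)\le\Delta^*+\varepsilon\}.
\end{align*}
The second infimum lets the designer both lower the thresholds and detune their ratios.

Let $\mathcal{R}=\{\sqrt{p_c/p_j}:c\ne j\}$. A number $\theta$ is \emph{badly approximable} if $\inf_{k\ge1}k\nint{k\theta}>0$. Let $\mu(\theta)$ be the supremum of all $\nu$ such that $\nint{k\theta}\le k^{1-\nu}$ for infinitely many integers $k\ge1$. For irrational $\theta$ this is the usual irrationality exponent, and for rational $\theta$ it is infinite. Put $\mu=\max_{\theta\in\mathcal{R}}\mu(\theta)\in[2,\infty]$.

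\subsection{Fluid Limit Results}
\begin{theorem}
\label{thm_trade}
For any $C\ge2$ classes with distinct success probabilities,
\[
\limsup_{\varepsilon\to0}\frac{\log T^*(\varepsilon)}{\log(1/\varepsilon)}=1-\frac1\mu .
\]
If some $\theta\in\mathcal{R}$ is rational, then $T^*(\varepsilon)\asymp\varepsilon^{-1}$ for small $\varepsilon$. If every $\theta\in\mathcal{R}$ is badly approximable, then $T^*(\varepsilon)\asymp\varepsilon^{-1/2}$ for small $\varepsilon$. All the upper bounds are achieved by $H_c=H_c^*-\beta/p_c$, with $\beta$ a small constant times $\sqrt\varepsilon$.
\end{theorem}
\begin{IEEEproof}
Put $\tau_c=H_c+\beta/p_c$, so that $\sum_c\eta_c/(p_c\tau_c)=1$. Integrating the equilibrium density gives $\Delta(H)=\sum_c\eta_c(\tau_c^2+\beta^2/p_c^2)/(2\tau_c)$. Expanding the square gives $\sum_c\eta_c(\tau_c-H_c^*)^2/\tau_c=\sum_c\eta_c\tau_c-S^2$. Hence
\begin{equation}
\label{excess}
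\Delta(H)-\Delta^*=\sum_c\frac{\eta_c}{2\tau_c}\left[(\tau_c-H_c^*)^2+\frac{\beta^2}{p_c^2}\right]\asymp\beta^2+|H-H^*|^2 .
\end{equation}

Let $\Gamma(b)=\min_{\theta\in\mathcal{R}}\min_{k\ge1}(b^2k^2+\nint{k\theta}^2)$, which is the function $\gamma$ for the thresholds $H^*$. Changing $\theta$ by $\mathcal{O}(b)$ changes $\nint{k\theta}$ by $\mathcal{O}(bk)$. Therefore
\begin{equation}
\label{robust}
\gamma(b)\asymp\Gamma(b)\qquad\text{whenever }|H-H^*|\lesssim b .
\end{equation}

By \eqref{excess}, every $H$ allowed in $T^*(\varepsilon)$ has $\beta+|H-H^*|\lesssim\sqrt\varepsilon$. Thus $\gamma(\beta)\lesssim\gamma(\sqrt\varepsilon)\asymp\Gamma(\sqrt\varepsilon)$. For small $\varepsilon$, Theorem \ref{thm_rate}(c) gives
\begin{equation}
\label{lower}
T^*(\varepsilon)\gtrsim1/\Gamma(\sqrt\varepsilon).
\end{equation}

Conversely, the thresholds $H_c=H_c^*-\beta/p_c$ satisfy $\phi(\beta)=1$. By \eqref{excess}, they are allowed when $\beta$ is a small constant times $\sqrt\varepsilon$. For them, \eqref{robust} holds on all of $[\beta,1]$. Theorem \ref{thm_rate}(a) and \eqref{tg} then show, for $\alpha\ge1$ and $a>0$, that
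\begin{equation}
\label{upper}
\Gamma(b)\ge ab^\alpha\text{ on }(0,1]\quad\Longrightarrow\quad T^*(\varepsilon)=\mathcal{O}(\varepsilon^{-\alpha/2}),
\end{equation}
with a constant that also depends on $a$ and $\alpha$.

It remains to evaluate $\Gamma$. By \eqref{dir}, $b^2\le\Gamma(b)\le2b$, so $T^*(\varepsilon)$ always lies between the orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. If some $\theta$ is rational, taking $k$ to be its denominator gives $\Gamma(b)\asymp b^2$. If all $\theta$ are badly approximable, then $b^2k^2+\nint{k\theta}^2\ge2bk\nint{k\theta}$ gives $\Gamma(b)\asymp b$. This proves the two exact orders.

Let $\nu>\mu$. There is $a\in(0,1]$ with $\nint{k\theta}^2\ge ak^{2-2\nu}$ for all $k\ge1$ and $\theta\in\mathcal{R}$. Treating $k\ge b^{-1/\nu}$ and $k<b^{-1/\nu}$ separately gives $\Gamma(b)\ge ab^{2-2/\nu}$. By \eqref{upper}, the upper limit is at most $1-1/\nu$.

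Finally, let $1<\nu<\mu$. Some $\theta\in\mathcal{R}$ has $\nint{k\theta}\le k^{1-\nu}$ for infinitely many $k$. At $b=k^{-\nu}$ this gives $\Gamma(b)\le2b^{2-2/\nu}$. By \eqref{lower}, the upper limit is at least $1-1/\nu$. Letting $\nu\to\mu$ completes the proof.
\end{IEEEproof}

\begin{coro}
\label{cor_rat}
Suppose that all $p_c$ are rational. As $\varepsilon\to0$, $T^*(\varepsilon)\asymp\varepsilon^{-1}$ if some $p_c/p_j$, $c\ne j$, is the square of a rational number, and $T^*(\varepsilon)\asymp\varepsilon^{-1/2}$ otherwise.
\end{coro}
\begin{IEEEproof}
Let $\theta=\sqrt{a_1/a_2}$ be irrational, with $a_1,a_2$ positive integers, and let $l$ be the integer nearest to $k\theta$. Following Liouville's argument, $1\le|a_1k^2-a_2l^2|=a_2\nint{k\theta}(k\theta+l)$. Since $l\le k\theta+1$, $\theta$ is badly approximable. Now apply Theorem \ref{thm_trade}.
\end{IEEEproof}
\begin{remark}
The networks $(0.9,0.1)$ and $(0.9,0.2)$ of Section \ref{sec_exp} thus have $T^*$ of order $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$, respectively. Making the threshold ratio of the first network slightly irrational does not improve the order, because the AoI budget allows a detuning of only $\mathcal{O}(\sqrt\varepsilon)$. The constants in Corollary \ref{cor_rat} depend on the $p_c$. At a given backlog $\beta$, the relevant quantity is \eqref{gamma}, whose order is unchanged by errors of size $\mathcal{O}(\beta)$ in the ratios.
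\end{remark}

\section{Conclusions and Outlook}
\label{sec_cl}
The equilibrium AoI of threshold-based scheduling depends smoothly on the channel reliabilities, but the approach to equilibrium depends on their arithmetic. In the fluid limit at the optimal thresholds, one rational ratio $\sqrt{p_c/p_j}$ is enough to sustain oscillations. Near those thresholds, the irrationality exponents of the ratios determine how much worst-case relaxation speed a given AoI excess can buy.

Three questions remain open. First, we do not know whether $\tg$ can be replaced by $\gamma(\beta)$ in Theorem \ref{thm_rate}(a), although the difference does not affect Theorem \ref{thm_trade}. Second, our lower bound on the relaxation time comes from small perturbations, and large ones may initially decay faster. Third, we let $N\to\infty$ first, and we have not determined how long a resonant oscillation survives the noise of a finite network.

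\end{document}
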